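# Projection rules for several convex sets: rigidity of the extensions of the Cheney–Goldstein principle

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cheney and Goldstein showed that two points realize the distance between two closed and convex sets exactly when each is the projection of the other. We ask which versions of this principle exist for $n$ sets in a real Hilbert space of dimension at least two, when each point is to be the projection onto its set of a possibly nonlinear function of the other points. Suppose that these functions are continuous and commute with similarities, and that the points coincide whenever the sets intersect. We prove that the resulting tuples are the minimizers of a functional independent of the sets if and only if the functions are the linear ones induced by a form $\sum_{i<j}w_{ij}\|x_i-x_j\|^2$ which is positive on nonconstant tuples. The same conclusion holds if some functional merely decreases at each projection step. No regularity of the functional is assumed, and it must be an increasing function of this form outside countably many level sets. A second rigidity theorem replaces all the assumptions on the functions by a growth and connectivity condition. It implies that the best approximation tuple of Censor and Reem has the only variational pivot rule which fixes constant tuples.

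## 1. Introduction

### 1.1. Background and contributions

Let $\Omega_1,\Omega_2$ be nonempty, closed and convex subsets of a real Hilbert space $X$, with orthogonal projections $P_1,P_2$. By a theorem of Cheney and Goldstein [6, Theorem 2], the solutions of

$$x_1=P_1(x_2),\qquad x_2=P_2(x_1) \tag{1.1}$$

are the minimizers of $\|x_1-x_2\|$ over $\Omega_1\times\Omega_2$. This explains what alternating projections compute when the sets do not meet. See [5] for a review of such inconsistent feasibility problems.

For $n\ge3$ sets the first candidate for replacing (1.1) is the system of cycles $x_i=P_i(x_{i+1})$, with indices modulo $n$, studied by Gubin, Polyak and Raik [8]. Baillon, Combettes and Cominetti [1, Theorem 2.3] proved that if $\dim X\ge2$, then no functional has the cycles as its minimizers for all choices of the sets. Censor and Reem [4] recently proposed another extension, the best approximation tuple (BAT). They distinguish a pivot set $\Omega_n$ and show that the BATs are the minimizers of $\sum_{i<n}\beta_i\|x_n-x_i\|^2$ over the product of the sets, where the $\beta_i$ are positive and sum to $1$ [4, Proposition 3.7]. Equivalently,

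$$x_i=P_i(x_n)\quad(i<n),\qquad x_n=P_n\Big(\sum_{i<n}\beta_ix_i\Big). \tag{1.2}$$

So one extension fails and another succeeds, and it is natural to ask for the complete list. All the above systems have the form

$$x_i=P_i\big(F_i(x)\big),\quad i=1,\dots,n,\qquad\text{where }F_i\text{ does not depend on }x_i. \tag{1.3}$$

Nothing in the question requires $F_i$ to be linear. It could be the Chebyshev center of the other points, or an average whose weights adapt to their positions. On the real line, nonlinear choices do lead to variational principles (Remark 3.9(ii)).

We show that from dimension two onward the situation is rigid.

* Theorem 3.5 treats the systems (1.3) which are continuous, commute with similarities, and have only constant solutions when the sets intersect. Such a system has a variational characterization, or even just a Lyapunov functional, if and only if it is the optimality system of a least-squares form $\sum_{i<j}w_{ij}\|x_i-x_j\|^2$.
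* Theorem 3.6 assumes none of these three properties. It asks instead that the points follow each other at large distances along a rooted graph. A variational characterization then exists if and only if the system comes from a convex quadratic functional.

In both theorems linearity (or affineness) is a conclusion, and the functional, on which nothing is assumed, is essentially unique. As applications we characterize the BAT (Corollary 3.7) and rule out state-dependent weights which are bounded below along a rooted graph (Corollary 3.8).

Since nothing can be differentiated, the analysis is geometric. Its main step is Lemma 4.4. There a forbidden cycle of four pairs forces the preimages of half-planes to have many axes of symmetry, and these symmetries force affineness. The quadratic functionals obtained for pairs of indices are then glued by comparing the radii of sublevel sets.

### 1.2. Paper layout

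Section 2 fixes the notation. Section 3 contains the problem, the main theorems, examples and a comparison with earlier work. Section 4 contains the auxiliary results, including the case of two sets. The main theorems are proved in Section 5.

## 2. Preliminaries

Unless stated otherwise, $X$ is a real Hilbert space with $2\le\dim X\le\infty$. We let $n\ge2$ and $I:=\{1,\dots,n\}$. A family $(\Omega_i)_{i\in I}$ is *admissible* if its members are nonempty, closed and convex subsets of $X$. We write $P_C$ for the orthogonal projection onto $C$, and $P_i:=P_{\Omega_i}$.

A tuple $x\in X^n$ is *constant* if all its coordinates coincide, and *almost constant* if all but at most one of them coincide. The tuple $x[i\to y]$ is obtained from $x$ by replacing $x_i$ with $y$. For $\emptyset\ne S\subseteq I$, the *$S$-slice* through $x$ consists of the tuples which agree with $x$ outside $S$; we identify it with $X^S$. An $\{i\}$-slice is called an *$i$-fiber*. A *quadratic functional* is a function $x\mapsto\langle Ax,x\rangle+\langle b,x\rangle+c$ with $A$ bounded and self-adjoint.

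For real functions $\psi$ and $q$ on the same set, we say that $\psi$ is *ordered by* $q$ if

$$q(x)<q(x')\ \Longrightarrow\ \psi(x)<\psi(x').$$

In this case the open intervals $(\inf\psi,\sup\psi)$, taken over the different level sets of $q$, are pairwise disjoint. Therefore

$$\psi\text{ is constant on all but countably many level sets of }q. \tag{2.1}$$

If, moreover, $\psi$ is continuous and $q$ is a nonconstant convex quadratic functional, then $\psi$ is a strictly increasing function of $q$. Indeed, every point is then a limit of points at which $q$ is larger.

We use the following published result.

**Theorem 2.1** ([1, Theorem 2.1(ii)]). *Let $\dim X\ge2$ and $\varphi:X\to\mathbb R$. Suppose that for every nonempty, closed and convex $C\subseteq X$ the point $P_C(0)$ is the unique minimizer of $\varphi$ over $C$. Then $\varphi$ is ordered by the norm.*

## 3. The classification problem

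### 3.1. Problem formulation

**Definition 3.1.** A *rule* is a family $F=(F_i)_{i\in I}$ of maps $F_i:X^n\to X$ such that $F_i(x)$ does not depend on $x_i$. An *$F$-tuple* relative to an admissible family is a solution of (1.3). Let $\Phi:X^n\to\mathbb R$ be an arbitrary function.

(i) $\Phi$ is a *variational functional* for $F$ if, for every admissible family, the $F$-tuples are exactly the minimizers of $\Phi$ over $\prod_i\Omega_i$.

(ii) $\Phi$ is a *descent functional* for $F$ if every projection step which moves a point decreases $\Phi$. That is,
$$\Phi\big(x[i\to P_C(F_i(x))]\big)<\Phi(x)$$
whenever $i\in I$, $x\in X^n$, $C$ is closed and convex, $x_i\in C$ and $x_i\ne P_C(F_i(x))$.

We call $F$ a *variational rule* or a *descent rule* if it has a functional of the corresponding kind.

**Problem 3.2.** Find the variational rules and their functionals.

A rule restricts to a rule $(F_i)_{i\in S}$ on each $S$-slice. Both kinds of functionals restrict with it, as one sees by taking singletons for the sets indexed outside $S$. We solve Problem 3.2 for two classes of rules.

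**Definition 3.3.** A rule $F$ is *invariant* if $F_i(Tx_1,\dots,Tx_n)=T(F_i(x))$ for all $i$, all $x$ and all similarities $Tz=tUz+b$, where $t>0$, $b\in X$ and $U$ is a surjective linear isometry. It is *consistent* if every $F$-tuple is constant whenever $\bigcap_i\Omega_i\ne\emptyset$.

Invariance means that the rule has no preferred origin, axes or unit of length. Consistency means that its tuples solve the feasibility problem when that problem has a solution.

**Definition 3.4.** The index $i$ *follows* the index $j$ if there are $\delta>0$ and $\sigma\in\{-1,1\}$ such that, for every $x\in X^n$,

$$\liminf_{\|y\|\to\infty}\frac{\sigma\langle F_i(x[j\to y]),y\rangle}{\|y\|^2}\ge\delta,\qquad \limsup_{\|y\|\to\infty}\frac{\|F_i(x[j\to y])\|}{\|y\|}<\infty. \tag{3.1}$$

The rule is *rooted* if there is $r\in I$ such that every other index is joined to $r$ by a chain in which each index follows the next one.

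### 3.2. The least-squares rules

We say that $Q:X^n\to\mathbb R$ *generates* $F$ if, for every $i\in I$,

$$Q(x)=\lambda_i(x)\|x_i-F_i(x)\|^2+m_i(x), \tag{3.2}$$

where $\lambda_i>0$ and $m_i$ do not depend on $x_i$. Then $Q$ is a descent functional, and the $F$-tuples are the points of $\prod_i\Omega_i$ which minimize $Q$ in each coordinate separately.

If $Q$ is quadratic, then the $\lambda_i$ are constants, and (3.2) is equivalent to $\nabla_iQ(x)=2\lambda_i(x_i-F_i(x))$. Hence

$$F_i(x)=\sum_{j\ne i}B_{ij}x_j+p_i,\qquad \lambda_iB_{ij}=\lambda_jB_{ji}^*, \tag{3.3}$$

with bounded linear operators $B_{ij}$. If $Q$ is also convex, then it is a variational functional for $F$, because the first-order optimality condition over a product splits into one condition for each factor.

Let $w=(w_{ij})$ be a symmetric real matrix with zero diagonal such that

$$Q_w(x):=\sum_{i<j}w_{ij}\|x_i-x_j\|^2>0\quad\text{for every nonconstant }x. \tag{3.4}$$

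This holds, for instance, for the edge weights of a connected graph, but negative entries are allowed too. Taking $x=0[i\to y]$ shows that $\sum_jw_{ij}>0$. The convex functional $Q_w$ generates the *least-squares rule*

$$F^w_i(x):=\frac{\sum_jw_{ij}x_j}{\sum_jw_{ij}}. \tag{3.5}$$

This rule is continuous, invariant, consistent and variational.

### 3.3. The main theorems

The following results are proved in Section 5.

**Theorem 3.5.** *Let $\dim X\ge2$. Let $F$ be an invariant and consistent rule which is continuous at the almost constant tuples. Then the following are equivalent:*

*(a) $F$ is a variational rule;*

*(b) $F$ is a descent rule;*

*(c) $F=F^w$ for some $w$ satisfying (3.4).*

*In this case every descent functional for $F$, and in particular every variational functional, is ordered by $Q_w$.*

**Theorem 3.6.** *Let $\dim X\ge2$, and let $F$ be a rooted rule, not assumed to be continuous or measurable. Then $F$ is variational if and only if it is generated by a convex quadratic functional $Q$. In this case $F$ has the form (3.3), and every variational functional for $F$ is ordered by $Q$.*

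**Corollary 3.7.** *Let $\dim X\ge2$, and let $G:X^{n-1}\to X$ be any map satisfying $G(z,\dots,z)=z$ for all $z$. The rule*
$$F_i(x):=x_n\quad(i<n),\qquad F_n(x):=G(x_1,\dots,x_{n-1})$$
*is variational if and only if $G=\sum_{i<n}\beta_ix_i$ with positive constants $\beta_i$ summing to $1$. Its tuples are then the BATs.*

**Corollary 3.8.** *Let $\dim X\ge2$ and $F_i(x)=\sum_{j\ne i}a_{ij}(x)x_j$, where the $a_{ij}$ are arbitrary nonnegative functions, independent of $x_i$, with $\sum_{j\ne i}a_{ij}=1$. Suppose that every index is joined to some fixed index by a chain of pairs $(i,j)$ with $\inf_xa_{ij}(x)>0$. Then $F$ is a descent rule if and only if $F=F^w$ for some nonnegative $w$ satisfying (3.4).*

**Remark 3.9.** The following examples illustrate the assumptions. In (i)–(iv) we take $n=4$, $d_{ij}:=\|x_i-x_j\|$ and $W:=\sum_{i<j}d_{ij}^2$.

(i) *Theorem 3.5 applies to nonlinear rules.* Let $F_i(x)$ be the center $c$ of the smallest ball containing the other points, and let $\rho$ be its radius. This rule is invariant. The standard inequality $\|c-z\|^2+\rho^2\le\max_{j\ne i}\|x_j-z\|^2$, valid for all $z$, shows that it is continuous. If $z\in\bigcap_j\Omega_j$ and $x_i$ is a coordinate of an $F$-tuple farthest from $z$, then
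$$\|x_i-z\|^2+\|x_i-c\|^2\le\|c-z\|^2\le\|x_i-z\|^2-\rho^2 .$$
Thus $\rho=0$ and $x_i=c$, so the rule is consistent. It is not linear, since it sends every arrangement of $0,0,y$ to $y/2$ and sends $y,y,y$ to $y$. Hence it has no descent functional.

(ii) *The dimension matters.* On $X=\mathbb R$, let $F_i(x)$ minimize $t\mapsto\sum_{j\ne i}(t-x_j)^4$. Minimizing this function over an interval amounts to projecting $F_i(x)$. So the smooth convex function $\sum_{i<j}d_{ij}^4$ is a variational functional. The rule is continuous, invariant, consistent and nonlinear.

(iii) *Dilations are needed for (b)$\Rightarrow$(c).* The function $Q:=W+d_{12}^2d_{34}^2$ generates a continuous nonlinear descent rule which commutes with isometries. If $z\in\bigcap_i\Omega_i$ and $x$ is an $F$-tuple, then Euler's identity gives
$$2W+4d_{12}^2d_{34}^2=\sum_i\langle\nabla_iQ(x),x_i-z\rangle\le0 .$$
Hence the rule is consistent.

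(iv) *Consistency is needed for (b)$\Rightarrow$(c).* Let $\Psi:=d_{12}^2d_{34}^2+d_{13}^2d_{24}^2+d_{14}^2d_{23}^2$. Let $F_i(x)$ be the minimizer of $\Psi$ in $x_i$ if the other three points are not all equal, and their common value otherwise. This rule is invariant and nonlinear, and it is continuous because $F_i(x)$ lies in the convex hull of the other points. A descent functional is given by $\Psi$ where $\Psi>0$ and by $-1/(1+W)$ where $\Psi=0$.

(v) *Rootedness cannot be omitted from Theorem 3.6.* For $n=2$ the function $Q:=(1+\|x_1\|^2)(1+\|x_2\|^2)-\langle x_1,x_2\rangle$ generates the nonlinear rule $F_i(x)=x_j/(2+2\|x_j\|^2)$, $j\ne i$. These maps are $\frac12$-Lipschitz. So each admissible pair has a unique $F$-tuple, and alternating projection steps converge to it from any point of $\Omega_1\times\Omega_2$ without increasing $Q$. This tuple therefore minimizes $Q$, and the rule is variational.

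(vi) *$F_i$ must not depend on $x_i$.* Otherwise $F_i(x):=x_i-\nabla_i\Phi(x)$ would give a variational system for every differentiable convex $\Phi$.

### 3.4. A short comparison with earlier work

First, [1, Theorem 2.3] concerns the single rule $F_i(x)=x_{i+1}$. This rule is rooted and violates (3.3) when $n\ge3$, so Theorem 3.6 contains that result. Besides Theorem 2.1, we borrow two ideas from [1]: the observation (2.1), and the use of a closed chain of four comparisons.

Second, the least-squares rules are not new; our contribution is the converse. Stars give the BATs of [4], equal weights appear in [1, Corollary 3.2], and product weights $w_{ij}=\beta_i\beta_j$ appear in [2]. For general connected graphs with unit weights, $Q_w$ arises in [3] from splitting methods with auxiliary variables. Each least-squares rule also has a convergent algorithm. By the projected gradient theorem [1, Theorem 3.1], applied in the norm $(\sum_i\lambda_i\|x_i\|^2)^{1/2}$, the simultaneous iteration $x_i\leftarrow P_i((1-\gamma)x_i+\gamma F^w_i(x))$ converges weakly to an $F^w$-tuple for small $\gamma>0$, provided one exists.

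Third, in the language of Monderer and Shapley [10], a descent functional is, up to sign, a generalized ordinal potential of the game with costs $\|x_i-F_i(x)\|$ (Lemma 4.1). Ewerhart [7] found necessary conditions for such potentials in smooth games, in terms of cross-derivatives at interior equilibria. Our conclusions are global and require no smoothness. The gluing in Proposition 5.1 resembles the derivation of multilinear utilities from utility independence [9].

## 4. Preparatory results

**Lemma 4.1.** *Every variational functional is a descent functional. A function $\Phi$ is a descent functional for $F$ if and only if, for every $i$, it is ordered by $\|x_i-F_i(x)\|$ on every $i$-fiber.*

*Proof.* Fix $x$ and $i$, and take $\Omega_i=C$ and $\Omega_j=\{x_j\}$ for $j\ne i$. The only $F$-tuple is $x[i\to P_C(F_i(x))]$. If $\Phi$ is variational, this tuple is the unique minimizer, which is the descent property. By Theorem 2.1, with the origin moved to $F_i(x)$, the descent property implies the stated ordering. The converse follows from the definition of $P_C$. ∎

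**Lemma 4.2.** *A quadratic functional $Q$ which generates a variational rule is convex.*

*Proof.* Let $\Phi$ be a variational functional, and suppose that the quadratic part of $Q$ is negative at some $u\in X^n$. Then the Hessian of $\theta(t):=Q(t_1u_1,\dots,t_nu_n)$, $t\in\mathbb R^n$, is not positive semidefinite. So it has a negative principal minor, indexed by some $J\subseteq I$. The restriction of $\theta$ to $\mathbb R^J$ has a unique critical point, and this point is not a local minimizer. Let $x^*$ be the corresponding tuple.

Put $L_i:=\mathbb Ru_i$ for $i\in J$ and $L_i:=\{0\}$ otherwise. Then $x^*$ is the only $F$-tuple relative to $(L_i)$, and hence the only minimizer of $\Phi$ over $\prod_iL_i$. Now replace each line $L_i$ by the segment $[x_i^*-u_i,x_i^*+u_i]$. The tuple $x^*$ is still the only minimizer of $\Phi$, and hence the only $F$-tuple. But a minimizer of $Q$ over this compact product is an $F$-tuple different from $x^*$, a contradiction. ∎

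**Lemma 4.3.** *Let $F$ be generated by a convex quadratic functional $Q$. Join $i$ and $j$ by an edge if the operators $B_{ij}$ and $B_{ji}$ in (3.3) are injective, and suppose that the resulting graph on $I$ is connected. Then every descent functional $\Phi$ for $F$ is ordered by $Q$.*

*Proof.* By Lemma 4.1 and (3.2), $\Phi$ is ordered by $Q$ on every fiber. Fix a tuple $z^*$ which does not minimize $Q$, and put $c:=Q(z^*)$, $\gamma:=\Phi(z^*)$ and $U:=\{Q<c\}$. We must show that $\Phi<\gamma$ on the open convex set $U$.

Call a fiber *low* if it meets $U$ and $\Phi<\gamma$ on its intersection with $U$. Since $Q$ is convex, $z_i^*\ne F_i(z^*)$ for some $i$. The $i$-fiber through $z^*$ is then low.

**Case 1: $n=2$.** We may assume that $i=1$. Write $Q(x,y)=\lambda\|x-f(y)\|^2+m(y)$, where $f$ is affine and injective and $m$ is a convex quadratic functional. It suffices to show that $X\times\{y\}$ is low for every $y$ in the open convex set $D:=\{m<c\}$. Put $\rho(y):=\sqrt{(c-m(y))/\lambda}$, and call $y,y'\in D$ *linked* if

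$$|\rho(y)-\rho(y')|<\|f(y)-f(y')\|<\rho(y)+\rho(y').$$

Suppose that $y$ and $y'$ are linked and that $X\times\{y\}$ is low. The spheres $\{Q(\cdot,y)=c\}$ and $\{Q(\cdot,y')=c\}$ meet at a point which is not collinear with their centers. There the map $x\mapsto(Q(x,y),Q(x,y'))$ has a surjective derivative, so its range contains a neighborhood of $(c,c)$. Given $x'$ with $Q(x',y')<c$, we can therefore choose $x$ with
$$Q(x',y')<Q(x,y')<Q(x,y)<c .$$
Then $\Phi(x',y')<\Phi(x,y')<\Phi(x,y)<\gamma$. Hence $X\times\{y'\}$ is low.

Every $y\in D$ is linked to some $y'$. Indeed, take a unit vector $e\perp\nabla m(y)$ and $y':=y+te$ with small $t>0$. Then $|\rho(y)-\rho(y')|=O(t^2)$, whereas $\|f(y)-f(y')\|$ is a positive multiple of $t$. All points near $y$ are linked to the same $y'$. So being low is a locally constant property on the connected set $D$, and this settles Case 1.

**Case 2: general $n$.** By Case 1, $\Phi$ is ordered by $Q$ on every $\{i,j\}$-slice for which $\{i,j\}$ is an edge. Suppose that $z\in U$, that the $i$-fiber through $z$ is low, and that $\{i,j\}$ is an edge. On this fiber $Q$ takes values smaller than $c$ and arbitrarily close to $c$. Hence $\Phi<\gamma$ at all points of $U$ in the $\{i,j\}$-slice through $z$, and the $j$-fiber through $z$ is low.

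By connectedness of the graph, if one fiber through $z\in U$ is low, then all of them are. Any two points of the open connected set $U$ are joined inside $U$ by finitely many changes of a single coordinate. So every fiber which meets $U$ is low. ∎

The next lemma is the core of the analysis. No regularity of $f$, $g$ or $\varphi$ is assumed.

**Lemma 4.4.** *Let $E$ be a Euclidean plane. Let $f,g:E\to E$ and $\varphi:E^2\to\mathbb R$ satisfy*

$$\|x-f(y)\|<\|x'-f(y)\|\ \Longrightarrow\ \varphi(x,y)<\varphi(x',y), \tag{4.1}$$
$$\|y-g(x)\|<\|y'-g(x)\|\ \Longrightarrow\ \varphi(x,y)<\varphi(x,y'). \tag{4.2}$$

*Suppose that there are $\delta,L>0$ such that $\langle f(y),y\rangle\ge\delta\|y\|^2$ and $\|f(y)\|\le L\|y\|$ whenever $\|y\|$ is large enough. Then $f(y)=By+p$ and $g(x)=\mu B^*x+p'$ for some linear $B$, some $p,p'\in E$ and some $\mu>0$.*

*Proof.* The growth assumptions imply that, for every $y_0\in E$ and every unit vector $u$,

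$$\langle f(y_0+tu),u\rangle\to\pm\infty\quad\text{as }t\to\pm\infty. \tag{4.3}$$

**Step 1: $g$ is not constant.** Suppose that $g\equiv c$, and fix a unit vector $e$. By (4.2) and (2.1), there are arbitrarily large $t$ such that both $\varphi(e,\cdot)$ and $\varphi(-e,\cdot)$ are constant on the circle of radius $t$ about $c$. Put $y:=c+te$ and $y':=c-te$. For large $t$ we have $\langle f(y),e\rangle>0>\langle f(y'),e\rangle$. Then (4.1) gives the contradiction
$$\varphi(e,y)<\varphi(-e,y)=\varphi(-e,y')<\varphi(e,y')=\varphi(e,y).$$

**Step 2: a forbidden configuration.** Fix a unit vector $e$ and $\tau\in\mathbb R$. Put $g_e:=\langle g(\cdot),e\rangle$, and let $K^+$ and $K^-$ be the closures of $\{g_e>\tau\}$ and $\{g_e<\tau\}$. Let $R$ be the reflection in the line $H:=\{y:\langle y,e\rangle=\tau\}$. Take $y$ with $\langle y,e\rangle>\tau$, and put $a:=f(y)$ and $a':=f(Ry)$. We claim that

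$$\text{no }x\in K^+,\ x'\in K^-\text{ satisfy both }\ \|x'-a\|<\|x-a\|\ \text{ and }\ \|x-a'\|<\|x'-a'\|. \tag{4.4}$$

The inequalities are strict, so it suffices to treat the case $g_e(x)>\tau>g_e(x')$. Then $g(x)$ is closer to $y$ than to $Ry$, and the opposite holds for $g(x')$. By (4.1) and (4.2),
$$\varphi(x',y)<\varphi(x,y)<\varphi(x,Ry)<\varphi(x',Ry)<\varphi(x',y),$$
which is absurd. This proves (4.4).

Consider the open cone $V:=\{v:\delta\langle v,e\rangle>L\|v-\langle v,e\rangle e\|\}$, which contains $e$. For $v\in V$ we have $\langle f(te),v\rangle\to\pm\infty$ as $t\to\pm\infty$. Take $y=te$, so that $Ry=(2\tau-t)e$. For any given $x$, both inequalities in (4.4) hold with $x'=x+v$ once $t$ is large. Hence

$$(K^++V)\cap K^-=\emptyset. \tag{4.5}$$

Since $\tau$ was arbitrary, it follows that

$$g_e(x+v)\ge g_e(x)\quad(x\in E,\ v\in V),\qquad\text{and so}\qquad K^++V\subseteq K^+. \tag{4.6}$$

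**Step 3: axes of symmetry.** Call $e$ *active* if $g_e$ is not constant. By Step 1, at most two unit vectors are not active. For active $e$, let $T_e$ be the set of $\tau\in(\inf g_e,\sup g_e)$ for which $g_e^{-1}(\tau)$ has empty interior. It omits only countably many points of this interval. Fix $\tau\in T_e$. Then $K^+$ and $K^-$ are nonempty and cover $E$.

We first show that $a\ne a'$ for every $y$ as in Step 2. Otherwise, by (4.1) and (2.1), both $\varphi(\cdot,y)$ and $\varphi(\cdot,Ry)$ are constant on arbitrarily large circles about $a$. By (4.6), $g_e>\tau$ on some ray and $g_e<\tau$ on another ray, and every large circle meets both rays. By (4.2), the difference $\varphi(\cdot,y)-\varphi(\cdot,Ry)$ takes both signs on such a circle, a contradiction.

Call a line a *mirror* if the reflection in it preserves both $K^+$ and $K^-$. We claim that the line through $a$ and $a'$ is a mirror. Let $x\in K^+$ lie off this line, and let $\tilde x$ be its reflection. Then $\tilde x$ has the same distances to $a$ and $a'$ as $x$ has, and $\tilde x-a$, $\tilde x-a'$ are linearly independent. So there are points $x'$ arbitrarily close to $\tilde x$ which satisfy both inequalities in (4.4). They are not in $K^-$, hence they are in $K^+$, and hence $\tilde x\in K^+$. The same argument applies to $K^-$. Thus

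$$\text{for every }y\notin H,\text{ the points }f(y)\text{ and }f(Ry)\text{ lie on a common mirror.} \tag{4.7}$$

Next, all mirrors are parallel. Otherwise $K^+$ is invariant under a rotation whose linear part $O$ is not the identity, and so $K^++O^kV\subseteq K^+$ for every $k$. The sums $s_N:=\sum_{k=0}^{N-1}O^ke$ are bounded. Given $u\in E$, the vectors $v_k:=e+O^{-k}(u-s_N)/N$ therefore lie in $V$ for large $N$, and $u=\sum_{k=0}^{N-1}O^kv_k$. Hence $K^++u\subseteq K^+$ for every $u$. So $K^+=E$, which contradicts (4.5).

Let $\nu$ be a unit normal to the mirrors. By (4.3), $\langle f,\nu\rangle$ is unbounded on $E\setminus H$, so by (4.7) there are at least two mirrors. Composing their reflections shows that $K^+$ and $K^-$ are invariant under the translation by some nonzero multiple $\pi$ of $\nu$.

Up to sign, $\nu$ does not depend on $\tau\in T_e$. Indeed, suppose that $\tau<\tau'$ give linearly independent periods $\pi$ and $\pi'$. Take $x\in K^+_{\tau'}$ and $x'\in K^-_\tau$. Since $V$ contains arbitrarily large discs, $(x'+k\pi)-(x+k'\pi')\in V$ for some integers $k,k'$. But $x+k'\pi'\in K^+_{\tau'}\subseteq K^+_\tau$ and $x'+k\pi\in K^-_\tau$, contrary to (4.5). We write $\nu_e$ for this common normal.

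**Step 4: $f$ is affine.** By (4.7), the function $\langle f,\nu_e\rangle$ is invariant under the reflection $R$ for every $\tau\in T_e$. So it is invariant under the translations by $2(\tau-\tau')e$, where $\tau,\tau'\in T_e$. Since $T_e-T_e$ contains a neighborhood of $0$,

$$\langle f(y+te),\nu_e\rangle=\langle f(y),\nu_e\rangle\qquad(y\in E,\ t\in\mathbb R). \tag{4.8}$$

Choose pairwise nonparallel active vectors $e_1,e_2,e_3$, with normals $\nu_1,\nu_2,\nu_3$. The normals are pairwise nonparallel too, since otherwise (4.8) would make some $\langle f,\nu_k\rangle$ constant, contrary to (4.3). Multiplying these six vectors by nonzero scalars, we arrange that $e_3=e_1+e_2$ and $\nu_3=\nu_2-\nu_1$. By (4.8) for $e_2$ and $e_1$, we can write
$$\langle f(se_1+te_2)-f(0),\nu_2\rangle=\alpha(s),\qquad\langle f(se_1+te_2)-f(0),\nu_1\rangle=\beta(t),$$
with $\alpha(0)=\beta(0)=0$. By (4.8) for $e_3$,
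$$\alpha(s+h)-\beta(t+h)=\alpha(s)-\beta(t)\qquad(s,t,h\in\mathbb R).$$
Taking $s=t=0$ gives $\alpha=\beta$, and then taking $t=0$ shows that $\alpha$ is additive. By the growth bound on $f$, the function $\alpha$ is bounded on some interval, so it is linear.

Thus $f(y)=By+p$. We have $\langle By,y\rangle\ge\delta\|y\|^2$, so $B$ is invertible. By (4.8), $Be\perp\nu_e$ for every active $e$.

**Step 5: $g$ is affine.** Let $e$ be active and $\tau\in T_e$. Every line parallel to $Be$ is the image under $f$ of a line parallel to $e$. So it contains some $f(y)$ with $y\notin H$, and by (4.7) it is a mirror. Hence $K^+$ is invariant under all translations orthogonal to $Be$.

We deduce that, for every unit vector $e$,

$$\langle x'-x,Be\rangle>0\ \Longrightarrow\ g_e(x')\ge g_e(x). \tag{4.9}$$

If not, then $e$ is active, and we can choose $\tau\in T_e$ with $g_e(x')<\tau<g_e(x)$. Since $\langle e,Be\rangle>0$, we can write $x'-x=u+se$ with $u\perp Be$ and $s>0$. Then $x+u\in K^+$ and $x'\in(K^++V)\cap K^-$, contrary to (4.5).

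As (4.9) holds for every $e$, for $x\ne x'$ we have
$$g(x')-g(x)=\mu(x,x')\,B^*(x'-x)\quad\text{with}\quad\mu(x,x')\ge0 .$$
Summing around a nondegenerate triangle shows that $\mu$ takes the same value on its three sides. Hence $\mu$ is constant, and it is positive by Step 1. ∎

**Lemma 4.5.** *Let $n=2$, and let $F_1(x,y)=f(y)$, $F_2(x,y)=g(x)$ be a descent rule on $X$ in which $1$ follows $2$ with constant $\delta$. Then $f(y)=By+p$ and $g(x)=\mu B^*x+p'$, where $\mu>0$, $B$ is bounded and $|\langle By,y\rangle|\ge\delta\|y\|^2$ for all $y$. The rule is generated by*
$$q(x,y):=\mu\|x\|^2+\|y\|^2-2\mu\langle x,By+p\rangle-2\langle y,p'\rangle ,$$
*with $\lambda_1=\mu$ and $\lambda_2=1$. If $q$ is convex, then $\mu\le\delta^{-2}$.*

*Proof.* After the substitution $x\mapsto-x$, if necessary, we may assume that $\sigma=1$ in (3.1). Let $\Phi$ be a descent functional. Fix $a,c\in X$ and a two-dimensional subspace $E$. By Lemma 4.1, the Pythagorean theorem and (3.1), Lemma 4.4 applies to
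$$\varphi(u,v):=\Phi(a+u,c+v),\qquad v\mapsto P_E(f(c+v)-a),\qquad u\mapsto P_E(g(a+u)-c).$$

Any two vectors $u,v$ lie in some $E$. So $t\mapsto\langle f(c+tv),u\rangle$ and $t\mapsto\langle g(a+tv),u\rangle$ are always affine. Hence $f$ and $g$ are affine, with linear parts $B$ and $G$, say. By (3.1), $B$ is bounded and $\langle By,y\rangle\ge\delta\|y\|^2$.

Lemma 4.4 also gives $\mu_E>0$ such that $\langle Gu,v\rangle=\mu_E\langle u,Bv\rangle$ for $u,v\in E$. Thus the ratio $\langle Gu,u\rangle/\langle u,Bu\rangle$ has the same value at any two nonzero vectors. So $\mu_E$ is a constant $\mu$, and $G=\mu B^*$.

Computing the gradient shows that $q$ generates the rule. Finally, the quadratic part of $q$ at $(By,y)$ equals $\|y\|^2-\mu\|By\|^2$, and $\|By\|\ge\delta\|y\|$. This gives the last assertion. ∎

## 5. Rigidity analysis for several sets

Both main theorems rest on the next proposition. It involves the following condition on a rule $F$.

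**(C)** Every quadratic functional which generates the restriction of $F$ to a slice with two free indices is convex.

**Proposition 5.1.** *A rooted descent rule which satisfies (C) is generated by a quadratic functional.*

*Proof.* Let $\Phi$ be a descent functional, and let $\delta$ be a constant which works in (3.1) for all pairs in which one index follows the other. Call an $\{i,j\}$-slice $\Sigma$ *basic* if $i$ follows $j$. By Lemma 4.5 and (C), the rule on $\Sigma$ is generated by a convex quadratic functional $q_\Sigma$ whose coefficients satisfy $\lambda_i\le\delta^{-2}\lambda_j$. By Lemma 4.3, $\Phi$ is ordered by $q_\Sigma$ on $\Sigma$.

Any two fibers are joined by a finite chain of fibers in which consecutive members lie in a common basic slice. For two fibers through the same tuple this follows from rootedness. The general case follows because tuples which differ in one coordinate share a fiber.

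**Step 1: a common scale.** For a $k$-fiber $\ell$, put $d_\ell(x):=\|x_k-F_k(x)\|^2$. If $\ell$ lies in a basic slice $\Sigma$, then $q_\Sigma=\alpha d_\ell+\beta$ on $\ell$ for some $\alpha>0$ and $\beta\in\mathbb R$. So $q_\Sigma$ takes all values in $[\beta,\infty)$ on $\ell$. Hence $\sup_\ell\Phi=\sup_\Sigma\Phi$, and this supremum is not attained. By the chain property it is the same number $\bar\gamma\in(-\infty,\infty]$ for all fibers and all basic slices.

For $\gamma<\bar\gamma$ close enough to $\bar\gamma$, define
$$\rho_\ell(\gamma):=\sup\{d_\ell(x):x\in\ell,\ \Phi(x)<\gamma\},\qquad\rho_\Sigma(\gamma):=\sup\{q_\Sigma(x):x\in\Sigma,\ \Phi(x)<\gamma\}.$$
These numbers are finite, and they tend to $\infty$ as $\gamma\uparrow\bar\gamma$. Moreover,

$$\rho_\Sigma=\alpha\rho_\ell+\beta. \tag{5.1}$$

The inequality $\ge$ is clear. For the reverse one, let $x\in\Sigma$ satisfy $\Phi(x)<\gamma$. Then $\Phi<\gamma$ at all points of $\ell$ where $q_\Sigma<q_\Sigma(x)$, and so $\alpha\rho_\ell(\gamma)+\beta\ge q_\Sigma(x)$.

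Fix one fiber and let $\rho$ be its function. By (5.1) and the chain property, every fiber $\ell$ has constants $\lambda_\ell>0$ and $m_\ell$ such that $\rho=\lambda_\ell\rho_\ell+m_\ell$ near $\bar\gamma$. These constants are unique, because $\rho_\ell\to\infty$. Define
$$Q_k(x):=\lambda_\ell d_\ell(x)+m_\ell,\qquad\text{where }\ell\text{ is the }k\text{-fiber through }x .$$

Let $\Sigma$ be a basic $\{i,j\}$-slice. Then $\rho=\alpha'\rho_\Sigma+\beta'$ near $\bar\gamma$ for some $\alpha'>0$ and $\beta'$. By (5.1) and uniqueness, $Q_i=\alpha'q_\Sigma+\beta'=Q_j$ on $\Sigma$. Thus $Q_i=Q_j$ on $X^n$ whenever $i$ follows $j$. So all the $Q_k$ are one function $Q$. This function generates $F$, and its coefficients in (3.2) satisfy

$$\lambda_i(x)\le\delta^{-2}\lambda_j(x)\quad\text{for all }x,\text{ whenever }i\text{ follows }j. \tag{5.2}$$

**Step 2: the coefficients $\lambda_i$ are constant.** Call a function on $X$ *spherical* if it has the form $y\mapsto\kappa\|y\|^2+\langle b,y\rangle+c$. A positive spherical function is constant if it is bounded, and also if its leading coefficient $\kappa$ vanishes. By (3.2), $Q$ is spherical in each variable.

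Fix a unit vector $e$ and consider the commuting operators
$$D_kh(x):=\tfrac12h(x[k\to e])+\tfrac12h(x[k\to-e])-h(x[k\to0]).$$
Then $\lambda_i=D_iQ$. So, for $k\ne i$, the function $\lambda_i$ is spherical in $x_k$ with leading coefficient $D_kD_iQ$. This is also the leading coefficient of $\lambda_k$ in $x_i$.

Let $r$ be the root. By (5.2) there is a constant $C$ such that $\lambda_k\le C\lambda_r$ for all $k$. Since $\lambda_r$ does not depend on $x_r$, each $\lambda_k$ is bounded in $x_r$. So $D_rD_kQ=0$ for every $k\ne r$, and therefore $\lambda_r$ does not depend on any $x_k$. Thus $\lambda_r$ is constant. Every $\lambda_k$ is now bounded, and hence constant.

**Step 3: $Q$ is quadratic.** The function $M:=Q-\sum_i\lambda_i\|x_i\|^2$ is affine and continuous in each variable separately. So it has a unique decomposition $M=\sum_{J\subseteq I}M_J$, where $M_J$ is multilinear in $(x_j)_{j\in J}$. Each $M_J$ is separately continuous, and hence bounded by the uniform boundedness principle.

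On every $\{i,k\}$-slice, $Q$ is therefore a quadratic functional which generates the rule, and it is convex by (C). Evaluating its quadratic part at $(x_i,\pm x_k)$ gives
$$\Big|\sum_{J\supseteq\{i,k\}}M_J(x)\Big|\le\lambda_i\|x_i\|^2+\lambda_k\|x_k\|^2\qquad(x\in X^n).$$
For fixed $x_i$ and $x_k$, the sum on the left is bounded and is affine in each remaining variable. So it does not depend on these variables. Hence $M_J=0$ whenever $|J|\ge3$, and $Q$ is quadratic. ∎

*Proof of Theorem 3.6.* Sufficiency was noted in Subsection 3.2. Let $F$ be rooted and variational. It is a descent rule by Lemma 4.1, and it satisfies (C) by Lemma 4.2 applied to slices. By Proposition 5.1 it is generated by a quadratic functional $Q$, and $Q$ is convex by Lemma 4.2.

If $i$ follows $j$, then $|\langle B_{ij}y,y\rangle|\ge\delta\|y\|^2$. So $B_{ij}$ and $B_{ji}=(\lambda_i/\lambda_j)B_{ij}^*$ are injective. Lemma 4.3 now shows that every variational functional is ordered by $Q$. ∎

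*Proof of Corollary 3.7.* Every $i<n$ follows $n$, so the rule is rooted. If it is variational, then Theorem 3.6 gives (3.3) with $B_{in}=\mathrm{Id}$. Hence $G=\sum_{i<n}\beta_ix_i+p_n$ with $\beta_i=\lambda_i/\lambda_n>0$. The condition $G(z,\dots,z)=z$ gives $p_n=0$ and $\sum_i\beta_i=1$.

Conversely, such a rule is generated by the convex functional $\sum_{i<n}\beta_i\|x_n-x_i\|^2$, whose minimizers are the BATs [4, Proposition 3.7]. ∎

*Proof of Corollary 3.8.* Only necessity needs proof. We have $F_i(x[j\to y])=a_{ij}(x[j\to y])\,y+O(1)$ as $\|y\|\to\infty$, so the rule is rooted. The same formula shows that whenever $F_i$ is affine on a $j$-fiber, its linear part maps each $y$ into the segment $[0,y]$. This linear part is therefore $b_{ij}\mathrm{Id}$ for some $b_{ij}\in[0,1]$.

Consequently, if a quadratic functional generates the rule on an $\{i,j\}$-slice, then by (3.3) its quadratic part is
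$$\lambda_ib_{ij}\|x_i-x_j\|^2+\lambda_i(1-b_{ij})\|x_i\|^2+\lambda_j(1-b_{ji})\|x_j\|^2\ge0 .$$
Thus (C) holds. By Proposition 5.1 and $F(0)=0$, we get $F_i(x)=\sum_{j\ne i}b_{ij}x_j$ with $\sum_jb_{ij}=1$. The numbers $w_{ij}:=\lambda_ib_{ij}$ are symmetric and nonnegative, and they are positive on the edges of a connected graph. Hence (3.4) holds and $F=F^w$. ∎

It remains to prove the first theorem. The additional difficulty is that rootedness is not assumed, so it must be derived from consistency.

*Proof of Theorem 3.5.* The implication (c)$\Rightarrow$(a) was noted in Subsection 3.2, and (a)$\Rightarrow$(b) is part of Lemma 4.1. Assume (b), and let $\Phi$ be a descent functional. Fix a unit vector $e$.

**Step 1: behavior at infinity.** Invariance under $-\mathrm{Id}$ gives $F_i(0)=0$, and so $F_i(z,\dots,z)=z$ for all $z$. The point $F_i(0[j\to e])$ is fixed by the isometry $2\langle\cdot,e\rangle e-\mathrm{Id}$. So it equals $a_{ij}e$ for some real $a_{ij}$, and $a_{ii}=0$. By invariance,

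$$F_i(0[j\to y])=a_{ij}y\qquad(y\in X). \tag{5.3}$$

Now fix $x$, and write $y=\|y\|Ue$ with $U$ a surjective linear isometry. Applying $\|y\|^{-1}U^{-1}$ to $x[j\to y]$ gives tuples which tend to $0[j\to e]$ as $\|y\|\to\infty$. Continuity at this almost constant tuple yields

$$F_i(x[j\to y])=a_{ij}y+o(\|y\|)\qquad\text{as }\|y\|\to\infty. \tag{5.4}$$

Thus $i$ follows $j$ whenever $a_{ij}\ne0$. In that case Lemma 4.5, applied on the $\{i,j\}$-slice through $0$, shows that $a_{ji}\ne0$ too. Let $\Gamma$ be the undirected graph on $I$ formed by these pairs.

**Step 2: convexity.** We claim that if a quadratic functional $Q$ generates $F$ on the $S$-slice through $0$, for some $S\subseteq I$, then $Q$ is convex. Since $F(0)=0$, we may assume that $Q$ is a quadratic form. Suppose that $Q(u)<0$. Put $\Omega_i:=[-u_i,u_i]$ for $i\in S$ and $\Omega_i:=\{0\}$ otherwise. A minimizer $x$ of $Q$ over the product is an $F$-tuple, so it is constant by consistency. Then $x_i=F_i(x)$ for all $i$. Hence $\nabla Q(x)=0$ and $Q(x)=0>Q(u)$, a contradiction.

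This implies (C). Indeed, suppose that a quadratic functional generates $F$ on some $\{i,j\}$-slice. By (5.4), the linear parts of $F_i$ and $F_j$ there are $a_{ij}\mathrm{Id}$ and $a_{ji}\mathrm{Id}$. By (5.3), the quadratic part of the functional then generates $F$ on the $\{i,j\}$-slice through $0$, and so it is convex.

**Step 3: the rule on a component.** Let $S$ be a connected component of $\Gamma$. If $|S|\ge2$, then Proposition 5.1 applies on every $S$-slice, so the restricted rule is affine there. By (5.4),

$$F_i(x)=\sum_{j\in S}a_{ij}x_j+F_i(x^0)\qquad(i\in S,\ x\in X^n), \tag{5.5}$$

where $x^0$ is obtained from $x$ by setting the coordinates in $S$ to zero. If $S=\{i\}$, then (5.5) is trivial.

Let $Q_S$ be a quadratic form which generates $F$ on the $S$-slice through $0$; for $S=\{i\}$ take $Q_S=\|x_i\|^2$. By Step 2, $Q_S\ge0$.

**Step 4: $\Gamma$ is connected.** Suppose that $S\ne I$, and fix $l\in S$. The nonnegative quadratic form $t\mapsto Q_S((t_ie)_{i\in S})$ attains its minimum over $\{t\in\mathbb R^S:t_l=1\}$. Let $z$ be the corresponding tuple, extended by zeros outside $S$. It is not constant. By (5.5), $z_i-F_i(z)$ is a multiple of $e$ for $i\in S$. So minimality gives
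$$z_i=F_i(z)\qquad(i\in S\setminus\{l\}).$$

We now use consistency twice. First, $z$ is not an $F$-tuple for the family $\Omega_i=X$ ($i\in S$), $\Omega_i=\{0\}$ ($i\notin S$). Hence $z_l\ne F_l(z)$. So $z$ does not minimize $Q_S$, that is, $Q_S(z)>0$. Second, $z$ is not an $F$-tuple for the family $\Omega_l=\{e\}$, $\Omega_i=X$ ($i\ne l$). Hence there is $k\notin S$ such that $v:=F_k(z)\ne0$.

For $i\in S$ we have $F_i(0[k\to\pm v])=\pm a_{ik}v=0$. By (5.5), the same form $Q_S$ therefore generates $F$ on the $S$-slices through $0[k\to v]$ and $0[k\to-v]$. On each of these slices $\Phi$ is ordered by $Q_S$. This follows from Lemma 4.3, or from Lemma 4.1 if $S$ is a singleton. Since $Q_S(z)>0$, both functions
$$\psi_\pm(t):=\Phi\big((tz)[k\to\pm v]\big),\qquad t\in\mathbb R,$$
are ordered by $|t|$. By (2.1), there is $t>0$ with $\psi_+(t)=\psi_+(-t)$ and $\psi_-(t)=\psi_-(-t)$.

On the other hand, $F_k(tz)=tv$ and $F_k(-tz)=-tv$ by invariance. Lemma 4.1, applied on the $k$-fibers through $tz$ and $-tz$, now gives
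$$\psi_+(t)<\psi_-(t)=\psi_-(-t)<\psi_+(-t)=\psi_+(t).$$
This contradiction shows that $S=I$.

**Step 5: conclusion.** By (5.5), $F_i(x)=\sum_ja_{ij}x_j$, and $\sum_ja_{ij}=1$ because $F_i(z,\dots,z)=z$. Let $\lambda_i$ be the coefficients of $Q_I$, and put $w_{ij}:=\lambda_ia_{ij}$. By (3.3) the matrix $w$ is symmetric, and $\sum_jw_{ij}=\lambda_i$. The quadratic forms $Q_I$ and $Q_w$ thus have the same gradient, so $Q_w=Q_I\ge0$.

If $Q_w(x)=0$, then $x$ is an $F$-tuple relative to $(X,\dots,X)$, and so $x$ is constant. This proves (3.4), and $F=F^w$. Finally, since $\Gamma$ is connected, Lemma 4.3 shows that every descent functional is ordered by $Q_w$. ∎

**Remark 5.2.** Continuity entered the proof of Theorem 3.5 only through (5.4). We do not know whether it can be omitted altogether. Nor do we know whether, for $\dim X\ge2$, every continuous and consistent variational rule is affine when neither invariance nor rootedness is assumed. For descent rules the answer to the latter question is negative, by Remark 3.9(iii).
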